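\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{microtype}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\ef}{\mathsf f}
\newcommand{\et}{\mathsf t}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\lin}{lin}
\setlist[enumerate]{label=\textup{(\roman*)}}

\title{Box-TDI Systems Can Be Arbitrarily Far from Equitable Subpartitionability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\vspace{-3em}
\begin{abstract}
Lancini and Pisanu found a box-totally dual integral (box-TDI) polytope with no equitably subpartitionable (ESP) description. We show that no constant additive error closes this gap, even for small coefficients. We encode the discrepancy of an arbitrary set system in a box-TDI system with coefficients in $\{0,1,2\}$. In dimension $n$, this forces an error $\Omega(n^{1/4})$ in every integral TDI description of the resulting polytope. We also prove that, for every fixed $k\ge2$, it is $\Pi_2^p$-complete to decide whether each integer vector of a cone given by inequalities is the sum of two integer vectors of the cone that differ by at most $k$, even if the cone is box-TDI. Finally, we give a minimal box-TDI obstruction to the case $k=1$ in every even dimension at least four. The complexity of that case remains open.
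\end{abstract}

\section{Introduction}
This note measures the distance between two generalizations of total unimodularity: box-total dual integrality and equitable subpartitionability.

A rational system is \emph{totally dual integral} (TDI) when each integer objective with a finite optimum has an integer optimal dual solution. It is \emph{box-TDI} when it stays TDI after rational bounds are imposed on any of its variables, and a polyhedron is \emph{box-TDI} when some box-TDI system describes it. See~\cite{Schrijver} for background.

A system is \emph{equitably subpartitionable} (ESP) when each collection of its rows can be traded, at no extra cost, for two collections that share its row sum evenly, up to a difference of one in each coordinate. The notion goes back to Ding and Zang~\cite{DZ}, and integral ESP systems are box-TDI~\cite{CCZ,DTZ}. Lancini and Pisanu~\cite{LP1} showed that the converse fails. They related ESP descriptions to \emph{balanced} normal cones, gave a box-TDI cone of dimension four that is not balanced, and conjectured that recognizing balanced cones is co-NP-complete. In the longer paper~\cite{LP2}, they characterize these cones by the integer decomposition property. They also prove that recognizing ESP systems is in $\Pi_2^p$ and is co-NP-hard, and that testing a single collection is NP-complete.

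The cone of~\cite{LP1} misses balancedness by the smallest possible amount: a difference of two suffices instead of one. One may therefore hope that box-TDI systems are always nearly ESP, at least when their coefficients are small, or that all failures come from a few small cones. We rule out both possibilities.

Our main result, Theorem~\ref{thm:embedding}, embeds any set system in a box-TDI system with coefficients in $\{0,1,2\}$ so that subpartitions of one collection of rows give bicolorings of the set system. The same holds in every integral TDI description of the polytope. As a consequence, the error can be as large as the largest entry of the row sum, which is no better than leaving the collection unsplit. In terms of the dimension $n$, it can be $\Omega(n^{1/4})$, while $O(\sqrt n)$ is always attainable for such coefficients.

The construction also determines the complexity of balancedness when a difference $k\ge2$ is allowed. For cones given by inequalities, and not necessarily pointed, the problem is $\Pi_2^p$-complete even in the box-TDI case (Theorem~\ref{thm:complexity}). Thus the conjecture of~\cite{LP1}, which concerns $k=1$, extends to no larger $k$ unless the polynomial hierarchy collapses. Finally, we show that the cone of~\cite{LP1} is the first of infinitely many minimal obstructions to balancedness (Corollary~\ref{cor:minors}).

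\paragraph{Outline.}
Section~\ref{sec:prelim} collects definitions and known results. Section~\ref{sec:gluing} builds box-TDI cones from labeled forests. We use them in Section~\ref{sec:error} to bound the error from below, and in Section~\ref{sec:complexity} to prove hardness. Section~\ref{sec:minimal} presents the minimal obstructions.

\section{Preliminaries}\label{sec:prelim}
All cones are rational and polyhedral. We write $[m]=\{1,\dots,m\}$, and $\one$ for the all-ones vector. Rounding and vector inequalities are componentwise.

Let $A\xi\le b$, $\xi\ge0$ be a system with $A$ integral. A \emph{collection} $\Lambda$ is a multiset of rows of $A$. The sum of these rows is $d_\Lambda$, and the sum of their right-hand sides is $b(\Lambda)$. A \emph{subpartition} of $\Lambda$ is a pair of collections $\Lambda_1,\Lambda_2$, not necessarily contained in $\Lambda$, such that
\begin{equation}\label{eq:sub}
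b(\Lambda_1)+b(\Lambda_2)\le b(\Lambda)\qquad\text{and}\qquad d_{\Lambda_1}+d_{\Lambda_2}\ge d_\Lambda .
\end{equation}
Its \emph{error} is the largest entry of the two vectors $d_\Lambda-2d_{\Lambda_1}$ and $d_\Lambda-2d_{\Lambda_2}$. The system is ESP exactly when every collection has a subpartition of error at most one.

A \emph{split} of an integer vector $z$ of a cone $C$ is a pair $y,y'$ of integer vectors of $C$ with $y+y'=z$. Its \emph{imbalance} is $\|y-y'\|_\infty$. The cone is \emph{$k$-balanced} if each of its integer vectors has a split of imbalance at most $k$, and \emph{balanced} if it is $1$-balanced. The \emph{discrepancy} of a family $\cS$ of subsets of $[m]$ is
\[
\disc(\cS)=\min_{I\subseteq[m]}\ \max_{S\in\cS}\ \bigl||S\cap I|-|S\setminus I|\bigr| .
\]

A cone $C$ is \emph{box-integer} if its intersection with every box with integer bounds has only integer vertices. Equivalently, each $z\in C$ is a convex combination of integer points of $C$ lying between $\lfloor z\rfloor$ and $\lceil z\rceil$. Cones described by totally unimodular (TU) matrices are box-integer. The polar of $C$ is $C^\circ=\{\xi:z^\top\xi\le0\text{ for all }z\in C\}$.

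\begin{theorem}[Chervet, Grappe, and Robert~\cite{CGR}]\label{thm:CGR}
A cone is box-TDI if and only if it is box-integer, and if and only if its polar is box-TDI.
\end{theorem}

\begin{theorem}[Cook~\cite{Cook}]\label{thm:Cook}
A TDI system that describes a box-TDI polyhedron is box-TDI.
\end{theorem}

Our building block is the cone of~\cite{LP1}. Let $\Gamma$ be the cone of points $(x,w)\in\R^3\times\R$ generated by
\[
\gamma_1=(1,0,0,1),\quad \gamma_2=(0,1,0,1),\quad \gamma_3=(0,0,1,1),\quad \gamma_4=(1,1,1,1),
\]
and let $h=\frac12(\gamma_1+\dots+\gamma_4)=(1,1,1,2)$. The next statement is essentially in~\cite{LP1}; see~\cite{CGV} for a general form of (ii).

\begin{proposition}\label{prop:gamma}
\begin{enumerate}
\item The cone $\Gamma$ is box-integer and is described by a $0,\pm1$ matrix.
\item Each integer vector of $\Gamma$ is a sum of vectors $\gamma_i$ and at most one copy of $h$.
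\item The only split of $h$ is $h+0$.
\end{enumerate}
\end{proposition}
\begin{proof}
The cone $\Gamma^\circ$ is box-TDI~\cite{LP1}, so $\Gamma$ is box-integer by Theorem~\ref{thm:CGR}. If $(x,w)=\sum_i\lambda_i\gamma_i$, then $2\lambda_4=x_1+x_2+x_3-w$ and $\lambda_j=x_j-\lambda_4$ for $j\le3$. The inequalities $2\lambda_i\ge0$ have $0,\pm1$ coefficients, which gives (i). For an integer vector, the $\lambda_i$ are all integers or all in $\frac12+\Z$, which gives (ii). By (ii), another split of $h$ would consist of two vectors $\gamma_i$. This is impossible because $x_1+x_2+x_3$ is odd on $h$ and on each $\gamma_i$.
\end{proof}

\section{Gluing Cones}\label{sec:gluing}
We start with two general lemmas. Operation (i) below is the analogue of the $2$-sum of TU matrices, and (iii) appears in~\cite{CGR}.

\begin{lemma}\label{lem:operations}
The following operations preserve box-integrality of cones:
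\begin{enumerate}
\item gluing $C_1$ and $C_2$ along one coordinate, that is, forming $\{(u,w,u'):(u,w)\in C_1,\ (w,u')\in C_2\}$ with $w\in\R$;
\item projecting out a coordinate;
\item replacing a coordinate $w$ by the sum $w_1+\dots+w_q$ of new unrestricted coordinates.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), write $(u,w)$ and $(w,u')$ as the expectations of random integer points of $C_1$ and $C_2$, each obtained by rounding every coordinate up or down. In both points the common coordinate takes its values in $\{\lfloor w\rfloor,\lceil w\rceil\}$ and has mean $w$, so it has the same distribution. Hence the two points can be coupled so that they agree in this coordinate. For (ii), lift a point, round it, and project. For (iii), glue with the subspace $w=w_1+\dots+w_q$ and project out $w$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $C\subseteq\R^n$ be generated by integer vectors with entries in $[-\Delta,\Delta]$, where $\Delta\ge1$. Each integer $z\in C$ equals $z'+2z''$ for integer $z',z''\in C$ with $\|z'\|_\infty<2n\Delta$. If $C$ is box-integer, one can take $\Delta=1$.
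\end{lemma}
\begin{proof}
By Carath\'eodory's theorem, $z=\sum_j\lambda_jg_j$ with $\lambda\ge0$ and at most $n$ generators $g_j$. Take $z''=\sum_j\lfloor\lambda_j/2\rfloor g_j$. A box-integer cone is generated by the vertices of $C\cap[-1,1]^n$, which are integer.
\end{proof}

Adding $z''$ to both parts of a split of $z'$ gives a split of $z$ with the same difference.

A \emph{labeled forest} is a rooted forest $F$ in which some nodes carry a label from a finite set $\cS$, and in which the subtree rooted at any labeled node is a downward path. To each node $v$ we attach variables $x_v\in\R^3$ and $p_v,\tau_v\in\R$, and to each label $S$ a variable $\ell_S$. We abbreviate $w_v=p_v+\tau_v$. The cone $C(F)$ is defined by
\begin{equation}\label{sys:forest}
\left\{\begin{array}{ll}
(x_v,w_v)\in\Gamma,\quad p_v\ge0,\quad\tau_v\ge0&\text{for every node }v,\\[2pt]
\sum_{u\text{ child of }v}p_u\le w_v&\text{for every node }v,\\[2pt]
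\sum_{v\text{ labeled }S}\tau_v\le\ell_S&\text{for every label }S.
\end{array}\right.
\end{equation}
It lies in the nonnegative orthant. It is also full-dimensional: take each $(x_v,w_v)$ in the interior of $\Gamma$, each $p_v$ small and positive, and each $\ell_S$ large.

\begin{proposition}\label{prop:forest}
The cone $C(F)$ is box-integer.
\end{proposition}
\begin{proof}
Build a digraph with a vertex $o$, a vertex for each label, and two vertices $v^-,v^+$ for each node $v$. Its arcs are the following.
\begin{itemize}
\item The arc $w_v$ goes from $v^-$ to $v^+$, and a slack arc goes from $v^+$ to $o$.
\item The arc $p_v$ goes to $v^-$ from $u^+$, where $u$ is the parent of $v$, or from $o$ if $v$ is a root.
\item The arc $\tau_v$ goes to $v^-$ from the label of $v$, or from $o$ if $v$ is unlabeled.
\item The arc $\ell_S$ goes from $o$ to $S$, and a slack arc goes from $S$ to $o$.
\end{itemize}
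The nonnegative circulations form a cone described by a TU matrix. Gluing a copy of $\Gamma$ along each $w_v$, and then projecting out the $w_v$ and the slack arcs, gives $C(F)$. Lemma~\ref{lem:operations} applies.
\end{proof}

Some vectors of $C(F)$ have very few splits.

\begin{lemma}\label{lem:rigid}
Let $z\in C(F)$ be an integer vector with $(x_v,w_v)=h$ for every node and $\ell_S=\sum_{v\text{ labeled }S}\tau_v$ for every label. In any split of $z$, each node gives all its variables to one part. A non-root node with $p_v\ge1$ chooses the same part as its parent. In each part, $\ell_S$ is the sum of the $\tau_v$ over the nodes labeled $S$ that chose this part.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:gamma}(iii), one of the parts has $(x_v,w_v)=0$, and hence $p_v=\tau_v=0$. A part with $p_v\ge1$ has $w_u\ge1$ at the parent $u$ of $v$. Finally, the last inequality of~\eqref{sys:forest} is tight at $z$, so it is tight at both parts.
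\end{proof}

In the other direction, every integer vector breaks into pieces that we can control. Call an integer vector of $C(F)$ \emph{elementary} if it is a $0,1$ vector with at most one nonzero entry among the $\ell_S$.

\begin{lemma}\label{lem:pieces}
For every integer $z\in C(F)$ there is a spanning subforest $F'$ of $F$, in which every node has at most two children, with the following properties. The vector $z$ is the sum of some elementary vectors and of one integer vector $z^K\in C(F)$ for each component $K$ of $F'$, and:
\begin{enumerate}
\item in $z^K$, the entry $\ell_S$ is the sum of the $\tau_v$ over the nodes $v\in K$ labeled $S$;
\item in $z^K$, each labeled node $v\in K$ has $\tau_v\le2$, and has $\tau_v\le1$ if its parent is in $K$;
\item if no node of $F$ has more than one child, then $w_v\le2$ in $z^K$ for every node $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
We route \emph{units} down the forest, processing parents before children. There are $w_v$ units at node $v$. Of these, $\tau_v$ are created at $v$, and $p_v$ come from the parent of $v$, or from outside if $v$ is a root. We \emph{mark} $\min\{w_v,2\}$ of them, including all those that were marked at the parent. Then we send $p_u$ units to each child $u$, using marked units first. The other units stop at $v$.

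Let $F'$ consist of the edges along which a unit marked at the upper end travels. Every node has at most two children in $F'$. A marked unit stays marked until it stops, so the nodes where it is marked lie in one component $K$ of $F'$. We assign the unit to $K$.

Decompose $(x_v,w_v)$ as in Proposition~\ref{prop:gamma}(ii). If $h$ occurs, give it jointly to the two units marked at $v$. Give one of the vectors $\gamma_i$ to each other unit at $v$. A set of units that does not separate two units marked at the same node now defines an integer vector of $C(F)$: its entries $p_v$ and $\tau_v$ count units, $x_v$ adds up what these units received at $v$, and the last inequality of~\eqref{sys:forest} is taken with equality. Let $z^K$ be the vector of the units assigned to $K$. Each unit that is never marked defines an elementary vector. What remains of $z$ is supported on the $\ell_S$, and is a sum of unit vectors, which are elementary.

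Suppose that $u$ is the only child of $v$. If a unit unmarked at $v$ is sent to $u$, then two marked units are sent as well, and they take both marks at $u$. Hence, along a path without branching, an unmarked unit stays unmarked. In particular, a unit created at a labeled node is marked there or never. This gives (i) and the bound $\tau_v\le2$. If the parent of $v$ is in $K$, then a unit coming from the parent takes one mark at $v$, which gives (ii). In case (iii), a unit assigned to $K$ is marked at every node that it visits.
\end{proof}

\section{The Counterexamples}\label{sec:error}
We can now embed set systems in box-TDI systems. Families may contain repeated or empty sets.

\begin{theorem}\label{thm:embedding}
Let $m\ge1$, let $\cS$ be a finite family of sets with union $[m]$, and let $n=|\cS|+5\sum_{S\in\cS}|S|$. There is a full-dimensional integer polytope $P\subseteq\R^n_{\ge0}$, with one coordinate associated with each $S\in\cS$, such that:
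\begin{enumerate}
\item $P$ is described by a box-TDI system $A\xi\le b$, $\xi\ge0$ with all entries of $A$ in $\{0,1,2\}$.
\item Every TDI system $A\xi\le b$, $\xi\ge0$ with $A$ integral that describes $P$ has a collection $\Lambda$ with the following properties. The vector $d_\Lambda$ equals $|S|$ in coordinate $S$, and $1$ in the remaining coordinates. For every subpartition $\Lambda_1,\Lambda_2$ of $\Lambda$ there is $I\subseteq[m]$ such that
\[
d_{\Lambda_1}(S)=|S\cap I|\quad\text{and}\quad d_{\Lambda_2}(S)=|S\setminus I|\qquad\text{for all }S\in\cS .
\]
\end{enumerate}
In particular, every subpartition of $\Lambda$ has error at least $\disc(\cS)$.
\end{theorem}
\begin{proof}
Let $F$ consist of one path for each $i\in[m]$, having one node labeled $S$ for each $S\in\cS$ that contains $i$. Let $C=C(F)\subseteq\R^n$ and $H=C\cap\{0,1,2\}^n$.

A label occurs at most once on each path, and $x_v\le w_v\one$ on $\Gamma$. Hence the vectors $z^K$ of Lemma~\ref{lem:pieces} belong to $H$, and every integer vector of $C$ is a sum of elements of $H$. It follows that the system
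\begin{equation}\label{sys:H}
a^\top\xi\le a^\top\one\qquad(a\in H)
\end{equation}
is TDI and describes $\one+C^\circ$. This polyhedron is box-TDI by Proposition~\ref{prop:forest} and Theorem~\ref{thm:CGR}, so~\eqref{sys:H} is box-TDI by Theorem~\ref{thm:Cook}. Adding $\xi\ge0$ gives a box-TDI system with integer right-hand side, which therefore describes an integer polyhedron $P$. Since $C$ is full-dimensional and nonnegative, $P$ is bounded and contains $[0,1]^n$. This proves (i). Note that $C$ is the normal cone of $P$ at $\one$.

Let $z$ have $\ell_S=|S|$ for all $S$, and all other entries equal to $1$. Then $z\in C$, and Lemma~\ref{lem:rigid} applies. So a split of $z$ distributes whole paths between its two parts. If $I$ is the set of paths in the first part, the two values of $\ell_S$ are $|S\cap I|$ and $|S\setminus I|$.

It remains to pass from subpartitions to splits, for which we follow the argument of~\cite{LP1}. Consider a system as in (ii). The point $\one$ maximizes $z^\top\xi$ over $P$, so an integer optimal dual solution gives a collection $\Lambda$ with $d_\Lambda\ge z$ and $b(\Lambda)=z^\top\one$. As $d_\Lambda^\top\one\le b(\Lambda)$, we have $d_\Lambda=z$. For a subpartition, \eqref{eq:sub} gives
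\[
z^\top\one\le(d_{\Lambda_1}+d_{\Lambda_2})^\top\one\le b(\Lambda_1)+b(\Lambda_2)\le z^\top\one .
\]
Thus $d_{\Lambda_1}+d_{\Lambda_2}=z$ and $d_{\Lambda_i}^\top\one=b(\Lambda_i)$ for $i=1,2$. The inequality $d_{\Lambda_i}^\top\xi\le b(\Lambda_i)$ is valid for $P$, so $d_{\Lambda_i}\in C$. Hence $d_{\Lambda_1},d_{\Lambda_2}$ is a split of $z$.
\end{proof}

\begin{corollary}\label{cor:error}
There are box-TDI systems with coefficients in $\{0,1,2\}$, and collections $\Lambda$ of their rows, of each of the following kinds.
\begin{enumerate}
\item For every $t\ge1$: the largest entry of $d_\Lambda$ is $t$, and every subpartition has a coordinate in which $d_\Lambda$ equals $t$ and one of $d_{\Lambda_1},d_{\Lambda_2}$ equals $0$.
\item For every $n\ge6$: the system has $n$ variables, and every subpartition has error at least $n^{1/4}/7$.
\end{enumerate}
Such a collection exists in every integral TDI description of the same polytope.
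\end{corollary}
\begin{proof}
For (i), let $\cS$ consist of all $t$-subsets of $[2t-1]$. Either $I$ or its complement contains one of them.

For (ii), we use the classical Hadamard example. Let $m$ be the largest power of two with $6m^2\le n$. Take an $m\times m$ Hadamard matrix $W$ whose first row is $\one$, and let $S_j=\{i:W_{ji}=1\}$. For $\chi\in\{\pm1\}^m$ we have $\|W\chi\|_2=m$, so some entry $2\chi(S_j)-\chi(S_1)$ of $W\chi$ has absolute value at least $\sqrt m$. The discrepancy is therefore at least $\sqrt m/3>(n/24)^{1/4}/3>n^{1/4}/7$. This family needs at most $6m^2$ variables, and adding empty sets brings their number to $n$.
\end{proof}

Item (i) is best possible, as the trivial subpartition $\Lambda,\emptyset$ has error $t$. For (ii), any finite family of vectors in $[-1,1]^n$ has a signed sum of $\ell_\infty$-norm $O(\sqrt n)$~\cite{Spencer,LSV}. So, with coefficients in $\{0,1,2\}$, an error $O(\sqrt n)$ is always obtained by partitioning $\Lambda$ itself.

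\section{Recognizing Nearly Balanced Cones}\label{sec:complexity}
Branching in the forest lets us express a universal quantifier, because a node can tie at most two of its children together.

\begin{theorem}\label{thm:complexity}
Fix $k\ge2$. Deciding whether a cone $\{z:Az\le0\}$ is $k$-balanced is $\Pi_2^p$-complete. It remains so when $A$ is a $0,\pm1$ matrix and the cone is box-TDI.
\end{theorem}
\begin{proof}
The cone is generated by integer vectors of polynomial encoding length. By Lemma~\ref{lem:small}, it suffices to test vectors $z$ of polynomial length. A split of imbalance at most $k$ then has polynomial length too, so the problem is in $\Pi_2^p$.

For hardness, let $\varphi$ be a 3-CNF formula with nonempty clauses, and let $u_1,\dots,u_a$ be some of its variables, with $a\ge1$. It is $\Pi_2^p$-complete to decide whether every assignment of $u_1,\dots,u_a$ extends to one that satisfies $\varphi$~\cite{Stockmeyer,Wrathall}.

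\medskip\noindent\emph{The set system.}
Its elements are all the literals and three symbols $\ef,\ef',\et$. The family $\cS$ consists of:
\begin{itemize}
\item the set $\{\ef,\ef',\et\}$;
\item the sets $\{\ef,\ef',u,\bar u\}$ and $\{\et,u,\bar u\}$, for every variable $u$ of $\varphi$;
\item the set $\{\ef,\ef'\}\cup Q$, for every clause $Q$.
\end{itemize}
All sets have between three and five elements. Call a coloring by $\pm1$ \emph{proper} if no set is monochromatic. If a proper coloring gives $\ef$ and $\ef'$ the same color, then $\et$ has the other color, opposite literals have opposite colors, and declaring false the literals colored like $\ef$ satisfies $\varphi$. Conversely, every satisfying assignment arises in this way.

\medskip\noindent\emph{The cone.}
Let $r=k+10$. For each element $e$, take a path $P_e$ that starts with an unlabeled \emph{top} node and continues, for each $S\ni e$, with a \emph{segment} of $r$ consecutive nodes labeled $S$. Add unlabeled nodes $b_0,\dots,b_a$, and let $b_{a+1}$ denote the top of $P_{\ef'}$. The children of $b_0$ are $b_1$ and the top of $P_\ef$. For $j\in[a]$, the children of $b_j$ are $b_{j+1}$ and the tops of $P_{u_j}$ and $P_{\bar u_j}$. The other paths are separate trees. Let $F$ be this labeled forest, and let $C=C(F)\subseteq\R^n$.

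For each $S\in\cS$, choose an integer $q_S$ with
\begin{equation}\label{eq:q}
(|S|-1)(r+2)\le q_S(k-1)\le|S|r-2 .
\end{equation}
This is possible because the interval contains $r-2|S|+1\ge k+1$ integers. Obtain $\widehat C$ from $C$ by replacing each $\ell_S$ by the sum of a block of $q_S$ unrestricted coordinates, and every other coordinate by the sum of a block of $2n$ such coordinates. The cone $\widehat C$ is described by a $0,\pm1$ matrix of polynomial size. It is box-TDI by Proposition~\ref{prop:forest}, Lemma~\ref{lem:operations}, and Theorem~\ref{thm:CGR}. We show that it is $k$-balanced exactly when every assignment of $u_1,\dots,u_a$ extends.

\medskip\noindent\emph{Suppose that some assignment does not extend.}
Define $z\in C$ by $x_v=\one$ and $p_v=\tau_v=1$ at every node, except that $p_v=0$ and $\tau_v=2$ at the tops of the true literals among $u_1,\bar u_1,\dots,u_a,\bar u_a$. Put $\ell_S=|S|r$. By Lemma~\ref{lem:rigid}, a split of $z$ puts each path $P_e$ in one part, and so colors the elements. It gives the same color to $\ef$, $\ef'$, and the false literals of the assignment. Hence some set $S$ is monochromatic, and the two parts differ by $|S|r$ in $\ell_S$.

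Lift $z$ to an integer vector $\hat z\in\widehat C$ such that, in the block of each $\ell_S$, all entries but one have the parity of $k-1$. A split of $\hat z$ of imbalance at most $k$ differs by at most $k-1$ in these entries. It would therefore give a split of $z$ that differs by at most $q_S(k-1)+1<|S|r$ in every $\ell_S$. So $\widehat C$ is not $k$-balanced.

\medskip\noindent\emph{Suppose that every assignment extends.}
Let $\hat z\in\widehat C$ be an integer vector, and let $z\in C$ be its vector of block sums. For each entry $\hat z_i$, let $k_i\in\{k-1,k\}$ have the parity of $\hat z_i$. This entry can be split with any difference in $\{-k_i,-k_i+2,\dots,k_i\}$. So a block of size $q$ can realize every difference of the right parity whose absolute value is at most $q(k-1)$. It thus suffices to split $z$ within these bounds. By Lemma~\ref{lem:small} we may assume that $\|z\|_\infty<2n$. Since $C$ is nonnegative, only the coordinates $\ell_S$ then need attention. By~\eqref{eq:q}, it is enough to find a split that differs by at most $(|S|-1)(r+2)$ in each $\ell_S$.

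Apply Lemma~\ref{lem:pieces} to $z$, and let $K_e$ be the component of $F'$ that contains the top of $P_e$. We claim that there is a proper coloring $\chi$ with $\chi(e)=\chi(e')$ whenever $K_e=K_{e'}$.

If $K_\ef=K_{\ef'}$, then $F'$ contains all the edges $b_jb_{j+1}$. For $j\in[a]$, the node $b_j$ is then joined in $F'$ to the top of at most one of $P_{u_j},P_{\bar u_j}$. Choose an assignment of $u_1,\dots,u_a$ that makes these joined literals false, extend it to satisfy $\varphi$, and take the corresponding coloring. If $K_\ef\ne K_{\ef'}$, give the color $-1$ to $\et$ and to all $e$ with $K_e=K_{\ef'}$, and the color $+1$ to the other elements. Only a set $\{\et,u,\bar u\}$ could be monochromatic. This would require $u=u_j$ for some $j$, with $b_j$ having three children in $F'$, which is impossible. The claim follows.

We now give a sign to each piece in Lemma~\ref{lem:pieces}; the two signs are the two parts of the split. Call a component $K$ \emph{local} if it lies within one segment. If $K$ is not local, give $z^K$ the sign $\chi(e)$ when $K$ meets $P_e$, and the sign $+1$ when it meets no such path. This is well defined, since a component that meets two of the paths contains both tops.

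By Lemma~\ref{lem:pieces}(i) and (ii), a component that meets a segment labeled $S$ in $j$ nodes collects at most $j+1$ from it in $\ell_S$. A nonlocal component that meets the segment contains its first or last node, so there are at most two of them. The signed total of the nonlocal components in $\ell_S$ is therefore $\sum_{e\in S}\chi(e)\theta_e$, with $0\le\theta_e\le r+2$. As $\chi$ is proper, its absolute value is at most $(|S|-1)(r+2)$.

Each remaining piece is elementary or comes from a local component. It contributes to at most one $\ell_S$, and by at most $r+1$. Take these pieces one at a time, and give each the sign opposite to the current total in that coordinate. The bound $(|S|-1)(r+2)$ is maintained, so $\widehat C$ is $k$-balanced.
\end{proof}

\section{Minimal Counterexamples}\label{sec:minimal}
The cones above are assembled from copies of $\Gamma$. We now show that balancedness can also fail for other reasons.

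Let $s\ge3$ be odd, and view $[s]$ as the vertex set of a cycle. For $x\in\R^s$, put
\[
M(x)=\max_{ab\text{ edge}}(x_a+x_b),\qquad \mu(x)=\min_jx_j,\qquad g(x)=M(x)-\mu(x),\qquad |x|=\sum_jx_j .
\]
If $x\ge0$, then $g(x)\le|x|$, and the inequality is strict when $\mu(x)>0$. Define
\[
D_s=\{(x,w)\in\R^{s+1}:x\ge0,\ g(x)\le w\le|x|\}.
\]
This cone is described by $x\ge0$, $w\le|x|$, and $x_a+x_b-x_j\le w$ for all edges $ab$ and all $j\in[s]$. In particular, $D_3=\Gamma$.

\begin{proposition}\label{prop:Ds}
The cone $D_s$ is box-integer.
\end{proposition}
\begin{proof}
If a vertex of the intersection of $D_s$ with a box lies in the relative interior of a face $\Phi$, then it is a vertex of the intersection of the linear hull $\lin\Phi$ with that box. So it suffices to show that $\lin\Phi$ is box-integer for every face $\Phi$. Let $(\bar x,\bar w)$ be in the relative interior of $\Phi$.

If $\bar w=|\bar x|$, then $\Phi$ is a face of $\{x\ge0,\ w=|x|\}$, which is described by a TU matrix. Otherwise, let $J$ be the set of indices where $\bar x$ is smallest, and let $E$ be the set of edges with $\bar x_a+\bar x_b=\bar w+\mu(\bar x)$. If $E$ is empty, then $\lin\Phi$ is a coordinate subspace. If $E$ is the whole cycle, then $\bar x$ is constant because $s$ is odd, and $\lin\Phi$ is the line spanned by $\one$.

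In the remaining case, fix $j_0\in J$. Then $\lin\Phi$ is defined by $x_j=x_{j_0}$ for $j\in J$, by $x_a+x_b=w+x_{j_0}$ for $ab\in E$, and by $x_{j_0}=0$ if $\mu(\bar x)=0$. The edges of $E$ form disjoint paths, and along each path the coordinates alternate between two values $\alpha_i,\alpha_i'$ with
\begin{equation}\label{eq:paths}
\alpha_i+\alpha_i'=w+x_{j_0}.
\end{equation}
On a path that meets $J$, these values are $x_{j_0}$ and $w$. No path meets $J$ in both of its alternating classes, since then $\bar w=\mu(\bar x)$ and $E$ would be the whole cycle. Thus $\lin\Phi$ arises from the equations~\eqref{eq:paths} for the paths that miss $J$, and possibly $x_{j_0}=0$, by duplicating coordinates and adding free ones. These equations have a TU matrix, and the two operations preserve box-integrality.
\end{proof}

\begin{theorem}\label{thm:unique}
The vector $z^*=(1,\dots,1,2)$ is the only integer vector of $D_s$ that has no split of imbalance at most one.
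\end{theorem}
\begin{proof}
Such a split of $z^*$ would consist of the incidence vectors of two complementary subsets of $[s]$, each with $w=1$. Both sets are nonempty because $w\le|x|$. Hence both vectors have $\mu=0$, and both sets are stable because $g\le w$. This is impossible in an odd cycle.

Now let $(x,w)\ne z^*$ be an integer vector of $D_s$, and write $M,\mu,g$ for the values at $x$. A \emph{halving} is a decomposition $x=y+y'$ in which each $y_j$ is $x_j/2$ rounded up or down. We need a halving and integers $\omega+\omega'=w$ such that
\begin{equation}\label{eq:goal}
|\omega-\omega'|\le1,\qquad g(y)\le\omega\le|y|,\qquad g(y')\le\omega'\le|y'| .
\end{equation}

\emph{First halving.} If $M$ is odd or $x$ is constant, take $y=\lceil x/2\rceil$. For odd $M$, this gives $M(y)=(M+1)/2$ and $M(y')=(M-1)/2$. Otherwise $M$ is even and $M>2\mu$. In this case, round up where $x_j<M/2$, round down where $x_j>M/2$, and alternate along the paths formed by the vertices with $x_j=M/2$. This gives $M(y)=M(y')=M/2$. In all cases $\mu(y)=\lceil\mu/2\rceil$ and $\mu(y')=\lfloor\mu/2\rfloor$, and the numbers $g(y),g(y')$ add up to $g$ and differ by at most one. Moreover, $g(y)\le g(y')$ if $\mu$ is odd and $x$ is not constant.

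\emph{Second halving.} Choose an edge $ab$ with $x_a$ even if possible, and otherwise one with $x_a+x_b$ smallest. Walk around the cycle from $b$ to $a$, rounding the odd entries alternately up and down, starting with up. Then $|y|$ and $|y'|$ differ by at most one, and $\mu(y),\mu(y')\ge\lfloor\mu/2\rfloor$. On every edge other than $ab$, the entries of $y$ and those of $y'$ add up to at most $\lceil M/2\rceil$. Unless $x$ is constant and odd, this also holds on $ab$, because $x_a$ is even or $x_a+x_b\le M-2$. Therefore
\begin{equation}\label{eq:second}
g(y),\,g(y')\le\lceil M/2\rceil-\lfloor\mu/2\rfloor
\end{equation}
unless $x$ is constant and odd. In that case, $g(y)\le(\mu+3)/2$ and $g(y')\le(\mu+1)/2$.

If $w=g$, use the first halving with $\omega=g(y)$. If $w=|x|$, use the second with $\omega=|y|$. So assume that $g<w<|x|$.

Suppose that $\mu$ is odd and $w=g+1$. Take the first halving, start from $\omega=g(y)$ and $\omega'=g(y')$, and add one to a smaller of the two. This satisfies~\eqref{eq:goal} if the corresponding half of $x$ is strictly positive. If $x$ is not constant, we use $y$, which is strictly positive. If $x$ is constant, we use $y'$, which is strictly positive because $(x,w)\ne z^*$ forces $\mu\ge3$.

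In the remaining case, $\mu$ is even or $w\ge g+2$. Take the second halving with $\omega=\lceil w/2\rceil$ and $\omega'=\lfloor w/2\rfloor$. The upper bounds in~\eqref{eq:goal} hold because $\lfloor|x|/2\rfloor\ge\lceil w/2\rceil$. The right-hand side of~\eqref{eq:second} is $\lceil g/2\rceil$ for even $\mu$ and $\lfloor g/2\rfloor+1$ for odd $\mu$, so it is at most $\lfloor w/2\rfloor$. If $x$ is constant and odd, then $w\ge\mu+2$, so $\omega\ge(\mu+3)/2$ and $\omega'\ge(\mu+1)/2$. Hence the lower bounds hold as well.
\end{proof}

The failure at $z^*$ says that the $0,1$ points of the slice $w=1$ include no antipodal pair. Sets with this property are studied in the theory of cuboids~\cite{ACGL}.

A \emph{minor} of a cone $C$ is obtained by a sequence of the following operations: passing to a face, intersecting with a coordinate hyperplane, projecting out a coordinate, and passing to the tangent cone $C+\lin\Phi$ at a face $\Phi$.

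\begin{corollary}\label{cor:minors}
Minors of balanced cones are balanced. For every odd $s\ge3$, the box-TDI cone $D_s$ is not balanced, while all its other minors are. Hence no finite list of excluded minors characterizes the balanced cones among box-TDI cones.
\end{corollary}
\begin{proof}
Consider a split of $z$ of imbalance at most one. Its parts lie in every face and every coordinate hyperplane that contains $z$. Balanced cones are box-integer~\cite[Corollary~3]{LP2}, and an integer vector in a projection of a box-integer cone has an integer lift. Finally, if $z\in C+\lin\Phi$ and $c$ is an integer vector in the relative interior of $\Phi$, then $z+2Nc\in C$ for all large integers $N$. Subtracting $Nc$ from both parts of a split of this vector gives a split of $z$. This proves the first statement.

It remains to apply one operation to $D_s$. The same arguments work provided that they avoid $z^*$. Every inequality of $D_s$ has $0,\pm1$ coefficients and slack at least one at $z^*$. So $z^*$ lies in no proper face, and it lies in no coordinate hyperplane either. For a projection along coordinate $i$, a lift equal to $z^*$ can be replaced by $z^*+e_i\in D_s$. For a tangent cone at a face $\Phi\ne\{0\}$, we have $z+2Nc\ne z^*$ for large $N$.
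\end{proof}

\section{Conclusions}
Box-total dual integrality places no constant bound on the error of subpartitions, even with coefficients in $\{0,1,2\}$. Recognizing $k$-balanced cones is $\Pi_2^p$-complete for each $k\ge2$, and balancedness has infinitely many minimal obstructions.

Our methods have two limits. The reduction in Section~\ref{sec:complexity} needs $k\ge2$, so it neither proves nor refutes the conjecture of~\cite{LP1}. Also, our systems use the coefficient $2$, so they do not address the conjecture of Ding, Zang, and Zhao~\cite{DZZ} that box-perfect graphs are ESP. We also leave the following gap open.

\begin{question}
Among box-TDI systems with $n$ variables and coefficients in $\{0,1,2\}$, the worst-case error of an optimal subpartition lies between $\Omega(n^{1/4})$ and $O(n^{1/2})$. What is its order?
\end{question}

\end{document}
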